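# The freezing transition in the $q$-coloring of random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical $q$-colorings of a random $K$-uniform hypergraph acquire frozen variables far below the colorability threshold. We determine how much longer atypical colorings can avoid them. For Erdős–Rényi hypergraphs with $K\ge3$, in the limit where $q$ and/or $K$ diverge, we prove that the last unfrozen coloring disappears at average degree
$$Kq_*^{K-1}\ln q\,\bigl(1+o(1/q)\bigr),\qquad q_*=q-2+2^{1-1/(K-1)}.$$
Below this window there is a coloring from which any vertex can be brought to any color by single-vertex moves. Above it, every coloring has all but a small fraction of its vertices frozen, even under moves of small linear size. For fixed $q$ and $K\to\infty$, the ratio of the freezing and colorability thresholds tends to $4^{-1/q}$. For $q\ge3$ the last unfrozen colorings break the symmetry between colors: two of their color classes are smaller than the others.

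## I. Introduction

A random constraint satisfaction problem can have exponentially many solutions and still leave almost no freedom to move among them. As constraints are added, the solutions split into clusters [1], and within a cluster many variables become frozen to a single value [2, 3]. Two transitions describe this effect. At the *rigidity* transition, typical solutions acquire an extensive number of frozen variables. At the *freezing* transition, all solutions do. The second has been proposed as an ultimate barrier for algorithms, which are observed to return unfrozen solutions [2, 4].

Rigidity is well understood. Molloy [5] located it for graph coloring, and Molloy and Restrepo [6] for a class of Boolean problems (both papers call it freezing). Statements about all solutions are scarcer. Achlioptas and Ricci-Tersenghi [7] proved that, for large $K$, every cluster of random $K$-SAT is frozen above about $4/5$ of the satisfiability threshold. For graph coloring, Coja-Oghlan [8] obtained freezing results within an additive constant of the colorability threshold. Braunstein, Dall'Asta, Semerjian and Zdeborová [4] treated the bicoloring of regular hypergraphs by the non-rigorous cavity method. They predicted that, for large $K$, freezing occurs at half the colorability threshold.

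In hypergraph coloring one can vary both the number $q$ of colors and the size $K$ of the hyperedges. Gabrié, Dani, Semerjian and Zdeborová [9] computed the phase diagram of this model. At leading order, they found the rigidity and colorability thresholds at average degrees
$$\ell_{\rm r}\sim q^{K-1}\ln(Kq),\qquad \ell_{\rm col}\sim Kq^{K-1}\ln q .$$
Ayre and Greenhill [10] confirmed the rigidity prediction, and the second formula is also a theorem [11–13]. The freezing threshold $\ell_{\rm f}$ lies between these two scales. Its determination for $q>2$ is the question with which [9] ends. It asks how far the statement that typical colorings are frozen can be strengthened to a statement about all colorings.

We answer this question asymptotically for Erdős–Rényi hypergraphs with $K\ge3$. Our first result (Theorem 1) is that, when $q$ and/or $K$ diverge,
$$\ell_{\rm f}=Kq_*^{K-1}\ln q\,\bigl(1+o(1/q)\bigr),\qquad q_*=q-2+2^{1-1/(K-1)}. \tag{1}$$
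Thus an unfrozen $q$-coloring exists about as long as an ordinary coloring with a fractional number $q_*\in(q-1,q)$ of colors would. The error in (1) is negligible compared with $\ell_{\rm col}-\ell_{\rm f}$, however the limit is taken. For $q=2$ the formula agrees with the prediction of [4].

Our second result (Theorem 2) describes a phenomenon that needs $q\ge3$. Near $\ell_{\rm f}$, every unfrozen coloring has two color classes smaller than the others, by a factor close to $2^{-1/(K-1)}$. Colorings with equal class sizes therefore freeze strictly earlier.

Section II defines the model and gives the qualitative picture. Section III develops the two tools: a large deviation bound for the whitening process, and an ordered coloring problem. The theorems are stated and proved in Sec. IV and discussed in Sec. V. The longer arguments are in the Appendices.

## II. Frozen variables in hypergraph $q$-Col

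### A. Model

Throughout, $K\ge3$ and $q\ge2$. The hypergraph $H$ has vertex set $\{1,\dots,N\}$ and $M=\lfloor\alpha N\rfloor$ distinct hyperedges, chosen uniformly among the $K$-subsets. Its average degree is $\ell=\alpha K$. A map $\sigma$ from the vertices to $\{1,\dots,q\}$ is a *proper coloring* if no hyperedge is monochromatic. The abbreviation w.h.p. refers to $N\to\infty$ with $q,K,\ell$ fixed.

Following [5, 10], a vertex is *$r$-frozen* in $\sigma$ if it keeps its color along every sequence of proper colorings that starts at $\sigma$ and changes at most $r$ vertices per step. We call a proper coloring *unfrozen* if, for every vertex $v$ and every color $c$, some such sequence with $r=1$ gives $v$ the color $c$.

### B. Phase transitions and thresholds

Let $\ell_{\rm f}^-$ be the supremum of the degrees at which an unfrozen coloring exists w.h.p. Let $\ell_{\rm f}^+$ be the infimum of the degrees at which, for some $\delta>0$, w.h.p. every proper coloring has at least $\delta N$ vertices that are $\delta N$-frozen. Adding hyperedges can only remove colorings and freeze more vertices, so $\ell_{\rm f}^-\le\ell_{\rm f}^+$. An asymptotic formula for $\ell_{\rm f}$ will mean the same formula for both.

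We use the notation
$$s_*=2^{-1/(K-1)},\quad q_*=q-2+2s_*,\quad \ell_*=Kq_*^{K-1}\ln q,\quad \tau=\ell/\ell_*,$$
$$\Lambda=K\ln q,\qquad c_K=(K-1)(q-q_*)=2(K-1)(1-s_*)\le 2\ln2 .$$
Requiring $\Lambda$ to be large excludes only finitely many pairs $(q,K)$. The following elementary bounds will be used freely:
$$\frac q{\sqrt2}\le q_*\le q,\qquad K\le2\Lambda,\qquad q_*^{K-2}\ge e^{\Lambda/6},\qquad \ln q-\ln q_*\le\frac3{Kq}. \tag{2}$$

The *profile* $s=(s_1,\dots,s_q)$ of $\sigma$ is defined by $|\sigma^{-1}(c)|=s_cN/q_*$. With $h(t)=t^K-Kt+K-1\ge0$, the relation $\sum_cs_c=q_*$ gives
$$\sum_cs_c^K=q_*-c_K+\sum_ch(s_c). \tag{3}$$
We call a profile *$\zeta$-split* if, after a permutation of the colors,
$$|s_c^{K-1}-\tfrac12|\le\zeta\quad(c=1,2),\qquad |s_c^{K-1}-1|\le\zeta\quad(c\ge3).$$

### C. Qualitative picture

This subsection is heuristic and is not used in the proofs. Measure log-probabilities in units of $\tau N\ln q/q_*$. Being proper then costs $\sum_c s_c^K$.

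The whitening process repeatedly deletes a vertex for which some other color is no longer forbidden. Suppose that the undeleted part of class $c$ has size $u$. Freeing an amount $du'$ of other vertices towards the color $c$ then costs $Ku^{K-1}du'$.

Once one class is entirely deleted, its color is available to every vertex. It is therefore enough to whiten two classes against each other. If both have size $s$, this costs $2s^K$, so these two classes pay twice. The total $2s_1^K+2s_2^K+\sum_{c\ge3}s_c^K$ is smallest at the profile $(s_*,s_*,1,\dots,1)$, where it equals $q_*$. This balances the entropy $N\ln q$ at $\tau=1$.

We have to prove that no other strategy is cheaper, and that this one is realized in a typical hypergraph.

## III. Whitening, ordered colorings and threshold characterizations

### A. The core

In this subsection and the next, each $K$-set is a hyperedge independently with probability $\pi=\alpha N/\binom NK$. An increasing property that holds w.h.p. in this model also holds w.h.p. for $H$, because the number of hyperedges is at most $M$ with probability bounded away from zero.

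Fix $\sigma$. For $c\ne\sigma(v)$, a *support* of $(v,c)$ is a hyperedge containing $v$ whose other vertices all have color $c$. Since $K\ge3$, a hyperedge supports at most one pair. The *core* of $\sigma$ is the largest vertex set in which every pair $(v,c)$, with $v$ in the set and $c\ne\sigma(v)$, has at least two supports inside the set. It is obtained by deleting offending vertices one at a time. The next argument is standard; compare [3].

**Lemma 1.** *There is $\delta=\delta(K,\ell)>0$ such that w.h.p., in every proper coloring, all core vertices are $\delta N$-frozen.*

*Proof.* Consider the first step of a sequence at which core vertices change color. Let $S$ be the set of these vertices and $n=|S|\le\delta N$. If $v\in S$ takes the color $c$, each of two supports of $(v,c)$ inside the core must contain another vertex of $S$. Hence $2n$ distinct hyperedges meet $S$ in at least two vertices. The expected number of such sets $S$ is at most
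$$\sum_{1\le n\le\delta N}\binom Nn\frac{(Cn^2/N)^{2n}}{(2n)!}\le\sum_{1\le n\le\delta N}(C'n/N)^n,$$
where $C,C'$ depend only on $K$ and $\ell$. This is $o(1)$ for small $\delta$. ∎

### B. The cost of whitening

A *path* from $s$ is a sequence $u^0=s,u^1,\dots,u^J$ in $[0,\infty)^q$ whose $k$-th step lowers a single coordinate $i_k$ by some amount $\Delta_k$. Its *cost* is
$$\sum_{k=1}^JK\Delta_kr_k,\qquad r_k=\min\Bigl\{\frac58,\ \min_{c\ne i_k}(u_c^{k-1})^{K-1}\Bigr\}.$$
The cap $5/8$ allows for the many colors towards which a vertex can be freed when $q$ is large.

For $0<\gamma\le1/10$, let $A_\gamma(s)$ be the infimum of the costs of the paths from $s$ that end with $\min_c(u_c^J)^{K-1}\le\gamma$. Put
$$\mathcal C_\gamma(s)=\min\Bigl\{2,\ \sum_ch(s_c)+A_\gamma(s)\Bigr\}.$$

**Proposition 2.** *Fix $0<\gamma\le1/10$. Suppose that $\Lambda$ is large enough in terms of $\gamma$ and that $0.99\le\tau\le1.01$. Then, uniformly over maps $\sigma$, the probability that $\sigma$ is proper and has fewer than $(1-\gamma)N$ core vertices is at most*
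$$\exp\Bigl\{-\tau N\ln q\,\Bigl[1+\frac{\mathcal C_\gamma(s)-c_K-4\gamma}{q_*}\Bigr]+o(N)\Bigr\},$$
*where $s$ is the profile of $\sigma$.*

The idea of combining a first moment with large deviations of the whitening comes from [7, 4]. The proof is in Appendix A. The resulting variational problem is handled in Appendix B, which proves the following lemma.

**Lemma 3.** *For $0<\gamma\le1/10$, every profile satisfies $\mathcal C_\gamma(s)\ge c_K-5\sqrt\gamma$. For every $\zeta>0$ there is $\xi\in(0,1/2]$, independent of $q,K,\gamma$, such that every profile that is not $\zeta$-split satisfies*
$$\mathcal C_\gamma(s)\ge c_K+\xi-5\sqrt\gamma .$$

### C. Ordered colorings

Being unfrozen is a global property. To construct unfrozen colorings we replace it by a constraint on single hyperedges.

Split the colors into the *groups* $\{1,2\},\{3\},\dots,\{q\}$, and write $[c]$ for the group of $c$. The *head* of a hyperedge is its smallest vertex. A map $\sigma$ *violates* a hyperedge if the $K-1$ other vertices have a common color $c$ and the color of the head belongs to $[c]$.

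A map with no violation is proper. In such a map, a vertex of color 1 can be kept from color 2 only by hyperedges that contain a smaller vertex of color 2, and conversely. These two classes can thus be whitened in increasing order.

Let $\rho$ be the law with $\rho_1=\rho_2=s_*/q_*$ and $\rho_c=1/q_*$ for $c\ge3$. It satisfies
$$\rho([c])\,\rho_c^{K-2}=\sum_{b\in[c]}\rho_b^{K-1}=p:=q_*^{1-K}\qquad\text{for every }c. \tag{4}$$
So, if colors are drawn independently from $\rho$, a hyperedge is violated with probability $p$, even given the color of any one of its vertices. This is the kind of balance that second moment arguments require [14].

An *overlap* is a piecewise constant family $\mu=(\mu_x)_{0\le x\le1}$ of laws on pairs of colors, each with both marginals equal to $\rho$. Define
$$P(\mu)=K\int_0^1\sum_{a,b}\mu_x([a]\times[b])\Bigl(\int_x^1\mu_t(a,b)\,dt\Bigr)^{K-1}dx,$$
$$I(\mu)=\int_0^1{\rm KL}(\mu_x\,\|\,\rho\otimes\rho)\,dx .$$
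The next inequality is proved in Appendix C.

**Lemma 4.** *Fix $0<\varepsilon\le1/100$ and let $\tau=1-\varepsilon/q$. If $\Lambda$ is large enough in terms of $\varepsilon$, every overlap satisfies*
$$\alpha\,\frac{P(\mu)-p^2}{(1-p)^2}\le I(\mu).$$

**Proposition 5.** *Under the hypotheses of Lemma 4, w.h.p. some map violates at most $N^{4/5}$ hyperedges of $H$.*

*Proof.* We may draw the $M$ hyperedges independently, since for $K\ge3$ they are distinct w.h.p. Cut the vertex set into $T=\lfloor\sqrt N\rfloor$ intervals whose lengths differ by at most one. In each interval, of length $n$ say, prescribe numbers $\rho_cn+O(1)$ of vertices of each color $c$. Let $\Omega$ be the set of maps with these counts, and let $Z$ count those with no violation.

For $\sigma,\sigma'\in\Omega$, the joint empirical law on the $j$-th interval is within $O(N^{-1/2})$ of a law with both marginals $\rho$. Choose such a law, as a function of the empirical one, and call it $\mu_x$ for $(j-1)/T\le x<j/T$.

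A random hyperedge has two vertices in the same interval with probability $O(N^{-1/2})$. It is therefore violated by $\sigma$ with probability $p+O(N^{-1/2})$, and by both maps with probability $P(\mu)+O(N^{-1/2})$.

There are $e^{O(\sqrt N\ln N)}$ possible lists of empirical laws. By Stirling's formula, each accounts for a fraction $e^{-NI(\mu)+O(\sqrt N\ln N)}$ of $\Omega^2$. Hence
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{O(\sqrt N\ln N)}\sup_\mu e^{-NI(\mu)}\Bigl(1+\frac{P(\mu)-p^2}{(1-p)^2}\Bigr)^M\le e^{O(\sqrt N\ln N)},$$
where the last step is Lemma 4. It follows that $\mathbb P(Z>0)\ge e^{-O(\sqrt N\ln N)}$.

We conclude by concentration, as in [15]. Let $Y$ be the minimum number of violations over all maps. Changing one hyperedge changes $Y$ by at most one, so the bounded differences inequality gives $\mathbb P(Y=0)\le e^{-2(\mathbb EY)^2/M}$. Thus $\mathbb EY=O(N^{3/4}\sqrt{\ln N})$, and Markov's inequality finishes the proof. ∎

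Appendix D removes the remaining violations and turns the whitening order into actual moves. It proves the following statement.

**Proposition 6.** *Fix $q\ge2$, $K\ge3$ and $\ell>0$. W.h.p. the following holds: if some map violates at most $N^{4/5}$ hyperedges of $H$, then $H$ has an unfrozen coloring.*

## IV. Results

### A. The freezing threshold

**Theorem 1.** *Let $\varepsilon>0$. For all but finitely many pairs $(q,K)$ with $q\ge2$ and $K\ge3$, the following statements hold.*

*(a) If $\ell\le(1-\varepsilon/q)\ell_*$, then w.h.p. $H$ has an unfrozen $q$-coloring.*

*(b) If $\ell\ge(1+\varepsilon/q)\ell_*$, there is $\delta>0$ such that w.h.p. every proper $q$-coloring of $H$ has at least $(1-\varepsilon)N$ vertices that are $\delta N$-frozen.*

*Proof.* We may assume $\varepsilon\le1/100$. By monotonicity it suffices to treat $\tau=1-\varepsilon/q$ in (a) and $\tau=1+\varepsilon/q$ in (b). Part (a) follows from Propositions 5 and 6.

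For (b), choose $\gamma>0$ with $13\sqrt\gamma\le\varepsilon/2$. Sum the bound of Proposition 2 over the $q^N$ maps and use Lemma 3. Since $9\sqrt\gamma/q_*\le\varepsilon/(2q)$, the expected number of proper colorings with fewer than $(1-\gamma)N$ core vertices is at most
$$\exp\Bigl\{N\ln q\,\Bigl[1-\Bigl(1+\frac\varepsilon q\Bigr)\Bigl(1-\frac\varepsilon{2q}\Bigr)\Bigr]+o(N)\Bigr\}=o(1).$$
Lemma 1 gives the conclusion in the binomial model. The conclusion is an increasing property, so it holds for $H$. ∎

### B. Breaking of the color symmetry

**Theorem 2.** *For every $\zeta>0$ there is $\varepsilon>0$ such that the following holds for all but finitely many pairs $(q,K)$ with $q\ge2$ and $K\ge3$. If $\ell\ge(1-\varepsilon/q)\ell_*$, there is $\delta>0$ such that w.h.p. every proper $q$-coloring whose profile is not $\zeta$-split has at least $(1-\zeta)N$ vertices that are $\delta N$-frozen.*

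*Proof.* Take $\xi$ from Lemma 3, put $\varepsilon=\min\{\xi/4,1/100\}$, and choose $0<\gamma\le\zeta$ with $9\sqrt\gamma\le\xi/2$. By monotonicity, assume $\tau=1-\varepsilon/q$. For a profile that is not $\zeta$-split, the bracket in Proposition 2 is at least $1+\xi/(2q)$. Since $\tau(1+\xi/(2q))>1$, the sum over all such maps is $o(1)$. Apply Lemma 1 as before. ∎

**Corollary.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all but finitely many pairs with $q,K\ge3$, and for*
$$\Bigl(1-\frac{\varepsilon_0}q\Bigr)\ell_*\le\ell\le\Bigl(1-\frac{\varepsilon_0}{2q}\Bigr)\ell_*,$$
*w.h.p. $H$ has an unfrozen coloring, while every proper coloring with class sizes $N/q+o(N)$ has at least $4N/5$ vertices that are $\delta N$-frozen, for some $\delta=\delta(q,K)>0$.*

*Proof.* For $q\ge3$ and large $N$, such a profile is not $1/5$-split. Use Theorem 2 with $\zeta=1/5$, and Theorem 1(a). ∎

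### C. Asymptotic expansions

Theorem 1 proves (1). As $\Lambda\to\infty$, the known bounds on colorability [11, 12] give $\ell_{\rm col}=K(q^{K-1}-O(1))\ln q$. Therefore
$$\frac{\ell_{\rm f}}{\ell_{\rm col}}=\Bigl(1-\frac{c_K}{(K-1)q}\Bigr)^{K-1}\bigl(1+o(1/q)\bigr).$$
The three ways of taking the limit give the following values.

| Limit | $\ell_{\rm f}/\ell_{\rm col}$ | Examples |
|---|---|---|
| $q$ fixed, $K\to\infty$ | $4^{-1/q}+o(1)$ | $0.5,\ 0.630,\ 0.707$ for $q=2,3,4$ |
| $K\ge3$ fixed, $q\to\infty$ | $1-(c_K+o(1))/q$ | $c_3=4-2\sqrt2,\ \ c_4\approx1.238$ |
| $q,K\to\infty$ | $1-(\ln4+o(1))/q$ | |

In each case $\ell_{\rm col}-\ell_{\rm f}$ has order $Kq^{K-2}\ln q$. This is much larger than the width of the condensed phase predicted in [9], which has order $K$.

## V. Discussion

- The expansions of [9] place the transitions of hypergraph coloring on two scales, those of $\ell_{\rm r}$ and $\ell_{\rm col}$. Freezing belongs to the upper scale. Since $\ell_{\rm f}/\ell_{\rm r}\sim K(q_*/q)^{K-1}\ln q/\ln(Kq)$, the rigidity result cannot be extended from typical colorings to all colorings.

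- The ratio $1/2$ predicted for bicoloring is specific to two colors. With more colors, only two classes have to pay for the whitening.

- The cavity equations of [9] impose the symmetry between colors. The Corollary shows that, for $q\ge3$ and large $\Lambda$, a computation of $\ell_{\rm f}$ restricted to equal class sizes must give too small a value.

We have not shown that $\ell_{\rm f}^-=\ell_{\rm f}^+$ for a fixed pair $(q,K)$, and the theorems give no information on the small pairs tabulated in [9]. Graphs ($K=2$) and regular hypergraphs are not treated. The existence proof is not algorithmic. It would be interesting to know whether the symmetry breaking already occurs for $q=K=3$.

## Appendix A: Large deviations of the whitening

We prove Proposition 2. By (3),
$$\mathbb P(\sigma\text{ is proper})=\exp\Bigl\{-\frac{\tau N\ln q}{q_*}\Bigl(q_*-c_K+\sum_ch(s_c)\Bigr)+o(N)\Bigr\}. \tag{A1}$$
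This is enough if $\sum_ch(s_c)\ge2$ or $\min_cs_c^{K-1}\le\gamma$, so assume that neither holds. Then every $s_c\le2$. For $t\le1$ we have $h(t)\ge(1-t^{K-1})^2/2$, so at most $10^4$ colors have $s_c^{K-1}<0.98$.

The core depends only on the supports. It is therefore independent of the event in (A1).

### 1. Independent chains

We use a device familiar from epidemics and bootstrap percolation [16, 17]. For $c\ne\sigma(v)$, let $X_{v,c}(t)$ count the supports of $(v,c)$ whose vertices of color $c$ all survive the first $t$ deletions in class $c$. We keep this count even after $v$ is deleted. At each step, delete the smallest surviving vertex that has a current count at most one. Reveal only the counts.

By induction on the steps, the following holds given the revealed history. For the different pairs $(v,c)$, the counted supports form independent, uniformly random families of $(K-1)$-subsets of the surviving part of class $c$, of the revealed sizes.

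A deletion in class $c$ therefore makes the counts $X_{v,c}$ take independent hypergeometric steps. The law of each step depends only on $t$ and the current count, and not on which vertex is deleted.

Consequently, the process can be generated from independent nonincreasing Markov chains $X_{v,c}(\cdot)$ sampled in advance. Each has the law obtained by deleting class $c$ in a fixed order. In particular, $X_{v,c}(t)$ is binomial with parameters $\binom{|\sigma^{-1}(c)|-t}{K-1}$ and $\pi$.

### 2. Reduction to finitely many paths

Put
$$\Delta=\gamma^2/K,\qquad B=\lfloor\Delta N/q_*\rfloor,\qquad J_0=\lceil2/\gamma^3\rceil .$$
Group the deleted vertices of each color into consecutive batches of size $B$. Let $i_k$ be the color of the $k$-th batch to be completed. Starting from $u^0=s$, obtain $u^k$ by lowering coordinate $i_k$ of $u^{k-1}$ by $\Delta$.

Stop at the first $J$ for which $J=J_0$ or $\min_c(u_c^J)^{K-1}\le\gamma$. Before this time every coordinate exceeds $\gamma>\Delta$.

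If the deletions end before the path stops, their number is at most $(J_0+q)B$. For large $\Lambda$ this is at most $\gamma N$. A small core thus forces one of at most $q^{J_0+1}$ stopped paths, a number independent of $N$.

Along a stopped path, $r_k\ge\gamma$. A path with $J_0$ steps therefore costs at least $2$. So every stopped path costs at least $\min\{2,A_\gamma(s)\}$.

### 3. The probability of a path

Fix a stopped path and put $\lambda=\tau\Lambda$. Until batch $k$ is complete, the number of deletions in a class $c\ne i_k$ is less than
$$t_{k,c}=B\,\bigl(1+\#\{j<k:i_j=c\}\bigr).$$
Every vertex $v$ of batch $k$ therefore satisfies $X_{v,c}(t_{k,c})\le1$ for some $c\ne i_k$. Let $P_k$ be the probability of this event for a given $v$ of color $i_k$.

Up to a term that vanishes as $N\to\infty$, the mean of $X_{v,c}(t_{k,c})$ is
$$\lambda(u_c^{k-1}-\Delta)^{K-1}\ge\lambda\bigl(\min\{1,u_c^{k-1}\}^{K-1}-\gamma^2\bigr).$$
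This is always at least $\lambda(r_k-\gamma^2)$. It is at least $0.97\lambda$ for all but $10^4+J_0$ colors.

A Poisson variable of mean at least $x$ is at most one with probability at most $(1+x)e^{-x}$. Moreover $q=e^{\Lambda/K}\le e^{0.34\lambda}$, and $0.97-0.34>5/8$. For large $N$ we obtain
$$P_k\le(10^4+J_0+2)(1+\lambda)\,e^{-\lambda(r_k-\gamma^2)} .$$

There are at most $(6K/\gamma^2)^B$ choices for the vertices of a batch. The batches are disjoint, and the chains of distinct vertices are independent. For large $\Lambda$, the path thus has probability at most
$$\prod_k(6KP_k/\gamma^2)^B\le\prod_ke^{-B\lambda(r_k-2\gamma^2)}\le\exp\Bigl\{-(1-2\gamma)B\lambda\sum_kr_k\Bigr\}.$$
Now $B\lambda=K\Delta\,\tau N\ln q/q_*+O(1)$, and
$$(1-2\gamma)\min\{2,A_\gamma(s)\}\ge\min\{2,A_\gamma(s)\}-4\gamma .$$
Summing over the paths and multiplying by (A1) proves Proposition 2. ∎

## Appendix B: The variational problem

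We prove Lemma 3 with a potential that depends only on the two smallest coordinates $a\le b$ of $u$. Write $y=a^{K-1}$, $z=b^{K-1}$ and $\theta=1.01$. Define
$$\Phi(a,b)=2K\int_0^a\min\{t^{K-1},\theta-t^{K-1}\}\,dt+K\int_a^b\min\{y,\theta-t^{K-1}\}\,dt .$$

### 1. The potential bounds the cost

We claim that
$$\partial_b\Phi\le K\min\{y,5/8\},\qquad \partial_a\Phi\le K\min\{z,5/8\}. \tag{B1}$$
The first bound holds because $\partial_b\Phi=K\min\{y,\theta-z\}\le K\min\{y,\theta/2\}$.

If $y\ge\theta/2$, then $\partial_a\Phi=K(\theta-y)\le K\theta/2$, which gives the second bound.

If $y<\theta/2$, put $\bar z=\min\{z,\theta-y\}$. Bernoulli's inequality with exponent $(K-1)/2\ge1$ gives
$$\partial_a\Phi=K\Bigl[y+(K-1)y\bigl((\bar z/y)^{1/(K-1)}-1\bigr)\Bigr]\le K\bigl(2\sqrt{y\bar z}-y\bigr). \tag{B2}$$
The last parenthesis is at most $\bar z\le z$. With $\varphi=(1+\sqrt5)/2$, the inequality $2\sqrt{y\bar z}\le\varphi y+\bar z/\varphi$ also bounds it by $(y+\bar z)/\varphi\le\theta/\varphi<5/8$. This proves (B1).

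When the smallest coordinate moves, the minimum of the others is $b$. When the second smallest moves, that minimum is $a$. Any other coordinate leaves $\Phi$ unchanged until it becomes one of these two. Hence the decrease of $\Phi$ along a path is at most the cost of the path.

At an endpoint with $y\le\gamma$,
$$\Phi\le2a^K+Ky\,(\theta^{1/(K-1)}-a)\le2y+2y\ln(\theta/y)\le5\sqrt\gamma .$$
Order the profile increasingly and put $\Psi(a,b)=h(a)+h(b)+\Phi(a,b)$. We have shown that
$$\sum_ch(s_c)+A_\gamma(s)\ge\Psi(s_1,s_2)+\sum_{c\ge3}h(s_c)-5\sqrt\gamma . \tag{B3}$$

### 2. The minimum of $\Psi$

Since $h'(t)=K(t^{K-1}-1)$,
$$\partial_b\Psi=K\min\{y+z-1,\,0.01\}. \tag{B4}$$
For fixed $a$, the minimum over $b\ge a$ is therefore attained at $z=\max\{y,1-y\}$. Call it $\psi(a)$.

For $y<1/2$, the derivative (B4) vanishes at the minimizer, so (B2) gives
$$\psi'(a)\le-K\bigl(1-2\sqrt{y(1-y)}\bigr)\le-\tfrac K2(1-2y)^2 .$$
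For $y>1/2$, the minimizer is $b=a$, and
$$\psi'(a)=2K\min\{2y-1,\,0.01\}.$$
Thus $\Psi\ge\Psi(s_*,s_*)=2h(s_*)+2s_*^K=c_K$. With (B3), this proves the first assertion.

For the second, note that $K\,|dt|\ge|d(t^{K-1})|/2$ as long as $t^{K-1}\le2$. Integrating the derivative bounds therefore gives estimates that do not depend on $K$.

Suppose that $\Psi(s_1,s_2)+\sum_{c\ge3}h(s_c)\le c_K+\xi$, and let $\xi\to0$. The bounds on $\psi'$ force $s_1^{K-1}\to1/2$. Then (B4) forces $s_2^{K-1}\to1/2$. Finally, the formula for $h'$ forces $s_c^{K-1}\to1$ for all $c\ge3$. All three limits are uniform in $q$ and $K$, so the profile is $\zeta$-split once $\xi$ is small enough. Since $c_K+\xi\le2$, Lemma 3 follows. ∎

## Appendix C: The overlap inequality

We prove Lemma 4 one row at a time, in the spirit of Achlioptas and Naor [18]. Here $o(1)$ refers to $\Lambda\to\infty$ with $\varepsilon$ fixed, uniformly in $\mu$.

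Put $\beta=\alpha p/(1-p)^2=\tau\ln q/(1-p)^2$. By (2), we have $qp=o(1)$ and $\ln q-\ln q_*=o(\ln q/q)$. For large $\Lambda$, therefore,
$$0.99\ln q\le\beta\le\ln q_*-\frac{\varepsilon\ln q}{2q}. \tag{C1}$$

Fix a color $a$ and define
$$\nu_x(b)=\frac{\mu_x(a,b)}{\rho_a},\qquad \nu'_x(b)=\frac{\mu_x([a]\times\{b\})}{\rho([a])},\qquad n_x(b)=\int_x^1\nu_t(b)\,dt,$$
$$Q=K\int_0^1\sum_b\nu'_x([b])\,n_x(b)^{K-1}dx,$$
$$D=\int_0^1{\rm KL}(\nu_x\|\rho)\,dx,\qquad D'=\int_0^1{\rm KL}(\nu'_x\|\rho)\,dx .$$
We add the subscript $a$ when needed. By (4), $P(\mu)=p\sum_a\rho_aQ_a$. Also $I(\mu)=\sum_a\rho_aD_a$.

For $a\ge3$ we have $\nu'=\nu$. By convexity, $D'_1=D'_2\le(D_1+D_2)/2$. It therefore suffices to prove, for every $a$,
$$\beta(Q-p)\le(1-\Lambda^{-2})D+\Lambda^{-2}D'. \tag{C2}$$
For $a\ge3$ the right side is just $D$. Put $m_b=n_0(b)$ and $m=\max_bm_b$. We distinguish three ranges of $m$.

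### 1. Small overlaps

Suppose that $m^{K-2}\le\Lambda^{-10}$. By (2), also $\rho_b^{K-2}\le\Lambda^{-10}$ for every $b$.

Put $r_x=(1-x)\rho$ and $d_x=n_x-r_x$, so that $\sum_bd_x(b)=0$. Pinsker's inequality gives
$$\|d_x\|_1\le\sqrt{2D},\qquad \int_0^1\|\nu'_x-\rho\|_1\,dx\le\sqrt{2D'} .$$
By (4), replacing $n_x$ by $r_x$ in $Q$ gives $p$, whatever $\nu'$ is. Thus
$$Q-p=K\int_0^1\sum_b\bigl\{(\nu'_x-\rho)([b])+\rho([b])\bigr\}\bigl(n_x(b)^{K-1}-r_x(b)^{K-1}\bigr)dx .$$
The first term in braces contributes at most $2K^2\Lambda^{-10}\sqrt{DD'}$. For the second term, the part linear in $d_x$ vanishes by (4), and the Taylor remainder contributes at most $2K^3\Lambda^{-10}D$.

Since $\beta K^3\le4\Lambda^3$, we get $\beta(Q-p)\le\Lambda^{-2}(D+D')$ for large $\Lambda$. This implies (C2).

### 2. Two bounds on $Q$

For a group $S$, let $m_S=\sum_{b\in S}m_b$, and let $Q_S$ be the contribution of the colors $b\in S$ to $Q$. Then
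$$Q_S\le K\int_0^1\nu'_x(S)\,n_x(S)^{K-1}dx .$$
We have $\nu'_x(S)\le(\nu_x(S)+1)/2$ and $n_x(S)\le\min\{m_S,1-x\}$. Also $K\int_0^1\nu_x(S)n_x(S)^{K-1}dx=m_S^K$. Consequently,
$$Q_S\le g(m_S),\qquad g(t)=t^K+\tfrac K2(1-t)t^{K-1}, \tag{C3}$$
and $Q_S\le m_S^K$ when $a\ge3$.

On $[0,1]$, the derivative of $g(t)/t$ is at least $\frac{K-2}2t^{K-3}$. So $g(t)/t$ is increasing, and
$$g(t)\le t\,(1+t^{K-2})/2 . \tag{C4}$$

Next, $\sum_bn_x(b)^{K-1}\le(1-x)\min\{m,1-x\}^{K-2}$. Hence
$$Q\le G(m),\qquad G(t)=t^K+\tfrac K2t^{K-2}(1-t^2).$$
Here $G(1)=1$ and $G'(t)=\frac{K(K-2)}2t^{K-3}(1-t^2)\ge0$. Integration gives
$$1-G(1-t)\ge K^2t^2/7\qquad\text{for }0\le t\le\frac1{100K}. \tag{C5}$$

We will also use $D\ge\sum_bm_b\ln(m_b/\rho_b)$, which follows from convexity.

### 3. Intermediate overlaps

Suppose that $m^{K-2}>\Lambda^{-10}$ and $m\le1-1/(100K)$. Call a group *heavy* if it contains a color with $m_b^{K-2}\ge\Lambda^{-20}$. Let $w$ be the total mass of the heavy groups, so that $w\ge m\ge\Lambda^{-10}$. The other groups contribute at most $K\Lambda^{-20}=o(w)$ to $Q$.

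Put $\eta=10^{-6}$. If every heavy group has $m_S\le1-\eta/K$, then (C3) and (C4) give
$$Q\le w\Bigl(\frac{1+e^{-\eta/3}}2+o(1)\Bigr).$$
Otherwise $w\ge1-\eta$, while (C5) gives $Q\le1-1/70000$. In both cases $Q\le(1-10^{-7})w$ for large $\Lambda$.

The log-sum inequality gives $D\ge w\ln q_*-\mathcal H$. Here $\mathcal H$ is the entropy of the vector formed by $1-w$ and the masses $m_b$ of the colors in heavy groups. A heavy group has at most two colors and mass at least $\Lambda^{-20/(K-2)}$. Hence
$$\mathcal H\le w\Bigl(1+\ln2+\frac{20\ln\Lambda}{K-2}\Bigr).$$
This is $o(w\ln q)$ along any sequence with $q\to\infty$. If $q$ stays bounded, then $K\to\infty$, so $m\to1$ and $\mathcal H\to0$. Passing to subsequences shows that $D\ge(1-o(1))\,w\ln q$ uniformly.

Thus $\beta Q\le(1-10^{-8})D$ for large $\Lambda$, which implies (C2).

### 4. Large overlaps

Suppose that $m=m_b>1-1/(100K)$. Put $t_1=m_{[b]}-m_b$, $t_2=1-m_{[b]}$ and $\chi(t)=t\ln(e/t)$. The log-sum inequality gives
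$$D\ge(1-t_2)\ln(1/\rho_b)-\chi(t_1)-\chi(t_2). \tag{C6}$$
We will use the inequality $At-\chi(t)\ge-e^{-A}$, valid for all $t\ge0$.

*The case $a\ge3$, $b\ge3$.* Here $t_1=0$ and
$$Q\le(1-t_2)^K+t_2^K\le1-0.98Kt_2 .$$
By (C1) and (C6),
$$D-\beta Q\ge\frac{\varepsilon\ln q}{2q}-q^{1-0.97K}.$$
This is positive for large $\Lambda$, because $q^{2-0.97K}\le e^{-0.3\Lambda}$. So (C2) holds.

*The case $a\le2$, $b\ge3$.* The second marginal of $\mu_x$ is $\rho$, so
$$\nu'_x(b)\le\frac{\rho_b}{2\rho_1}=\frac1{2s_*}\le\frac1{\sqrt2}.$$
By (C3) and (C4), the other groups contribute at most $t_2$ to $Q$. Hence $Q\le0.72$. On the other hand, (C6) gives $D\ge0.9\ln q$. So (C2) holds.

*The case $b\le2$.* By (C3) and the monotonicity of $g(t)/t$, we have $Q\le g(1-t_2)+g(t_2)$. Moreover $g'(t)\ge\frac K2t^{K-2}$ and $g(t_2)\le\frac K2t_2^{K-1}$. These give $1-Q\ge0.49Kt_2$.

By (C5), also $1-Q\ge K^2t_1^2/7$. A convex combination of the two bounds gives
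$$1-Q\ge0.44Kt_2+K^2t_1^2/70 .$$
In this case $\ln(1/\rho_b)=\ln q_*+\frac{\ln2}{K-1}=(1+o(1))\ln q$. Hence $0.44K\beta-\ln(1/\rho_b)\ge\Lambda/11$. Writing $v=Kt_1$, we obtain from (C1) and (C6)
$$D-\beta Q\ge\frac{\ln2}{K-1}-e^{-\Lambda/11}+\frac1K\Bigl[\frac{\Lambda v^2}{71}-v\ln\frac{eK}v\Bigr].$$
For large $\Lambda$, the bracket is positive when $v\ge\Lambda^{-1/2}$. Otherwise it is at least $-o(1)$. So $D-\beta Q\ge1/(2K)$.

Finally, $D\le\ln(1/\rho_1)\le2\ln q$. Therefore $D-\beta Q\ge D/(4\Lambda)\ge\Lambda^{-2}D$, which proves (C2) and Lemma 4. ∎

## Appendix D: From ordered colorings to unfrozen colorings

We prove Proposition 6. Constants here may depend on $K$ and $\ell$. Distances and cycle lengths count hyperedges, and a cycle means a cycle of the factor graph. Put $R=\lceil\ln N/\sqrt{\ln\ln N}\rceil$. For a set $F$ of hyperedges, let $V(F)$ be their union and let
$${\rm ex}(F)=(K-1)|F|-|V(F)| .$$

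### 1. Sparsity

The following three properties hold w.h.p.

(P1) There is no chain $v_0>v_1>\dots>v_R$ in which each $v_j$, $j\ge1$, is the head of a hyperedge containing $v_{j-1}$.

(P2) At most $N^{1/2}$ hyperedges lie on cycles of length at most $20R$.

(P3) Every set $F$ of at most $N^{9/10}$ hyperedges has ${\rm ex}(F)\le C_0|F|/\ln N$.

For (P1), the hyperedges of a chain have distinct heads. The expected number of chains is thus at most $\binom N{R+1}(C/N)^R=o(1)$.

For (P2), the expected number of cycles of length $j$ is at most $C^j$, and $C^{20R}=N^{o(1)}$.

For (P3), consider sets with $f\le N^{9/10}$ hyperedges, $n\le Kf$ vertices and excess $x=(K-1)f-n\ge1$. Their expected number is at most
$$\binom Nn\binom{n^K}f\Bigl(\frac C{N^{K-1}}\Bigr)^f\le C_1^f(n/N)^x\le C_1^fN^{-x/11}.$$
Take $C_0=22\ln(2C_1)$. When $x>C_0f/\ln N$, the bound is at most $2^{-f}N^{-x/22}$. Its sum over $f,x\ge1$ is $o(1)$.

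Assume (P1)–(P3) from now on.

### 2. Recoloring a sparse part

Call a hypergraph *peelable* if every nonempty set of its hyperedges covers some vertex exactly once. A set $F$ that covers no vertex exactly once has ${\rm ex}(F)\ge|F|/2$. So, by (P3), every set of at most $N^{9/10}$ hyperedges is peelable. The next lemma adapts the degeneracy argument of [19].

**Lemma D1.** *A peelable $K$-uniform hypergraph with $K\ge3$ has a proper $q$-coloring for every $q\ge2$. Any two such colorings are connected by single-vertex moves through proper colorings.*

*Proof.* Use induction on the number of hyperedges. Choose a vertex $v$ that lies in exactly one hyperedge $e$, and remove $v$ and $e$. A proper coloring of the rest extends by coloring $v$ differently from another vertex of $e$.

To connect two colorings, follow a connecting sequence for the smaller hypergraph. Suppose that its next move would make $e$ monochromatic. Since $K\ge3$, the set $e\setminus\{v\}$ currently carries two colors. We can therefore change the color of $v$ first, and then make the move. At the end, give $v$ its target color. ∎

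### 3. Releasing a set from its surroundings

Call a vertex set $U$ *$r$-tree-like* if two conditions hold:

- every hyperedge not contained in $U$ has at most one vertex in $U$;
- after $U$ is contracted to a root, those of these hyperedges whose vertices are all within distance $r$ of the root form a hypertree.

**Lemma D2.** *Let $U$ be $2R$-tree-like. Suppose that $\sigma$ violates no hyperedge that is disjoint from $U$ and lies within distance $2R$ of $U$. Then one can recolor, one at a time, vertices at distances $1,\dots,2R-1$ from $U$, so that:*

*(i) no move makes a hyperedge monochromatic;*

*(ii) at the end, $e\setminus U$ carries at least two colors for every hyperedge $e$ with $|e\cap U|=1$.*

*Proof.* For a non-root vertex $v$ of the hypertree, define a recursive procedure ${\rm Move}(v)$.

1. Choose $c\in\{1,2\}\setminus\{\sigma(v)\}$.
2. For each child hyperedge $e$ of $v$ in which all vertices of $e\setminus\{v\}$ have color $c$, call Move on the smallest vertex of $e\setminus\{v\}$.
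3. Give $v$ the color $c$.

For each hyperedge $e$ with $|e\cap U|=1$ and $e\setminus U$ monochromatic, call Move on one vertex of $e\setminus U$. Calls that are not nested act on disjoint subtrees. So each call begins with its subtree colored by $\sigma$.

Consider nested calls at $v_0,v_1,v_2,\dots$. For $j\ge1$, the color of $v_j$ is 1 or 2. In the hyperedge joining $v_j$ to $v_{j+1}$, all vertices except $v_j$ have the other of these two colors. This hyperedge is not violated, so its head is not $v_j$. Its head is therefore $v_{j+1}$. By (P1), the calls stay within distance $R+1$ of $U$, and the procedure is well defined.

When $v$ receives the color $c$, each of its child hyperedges contains a vertex of another color. Its parent hyperedge contains a sibling that keeps the old color of $v$, because $K\ge3$ and only one call is made per hyperedge. This proves (i) and (ii). ∎

### 4. Proof of Proposition 6

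Let $\sigma$ violate at most $N^{4/5}$ hyperedges. We first enclose the defects in a small set, by a closure argument similar to that of [20].

Let $F_0$ consist of the violated hyperedges and those counted in (P2), so that $|F_0|\le2N^{4/5}$. Start from $F=F_0$. As long as adding some set of at most $20R$ hyperedges increases ${\rm ex}(F)$, add that set. After $j$ additions,
$${\rm ex}(F)\ge j-|F_0|,\qquad |F|\le|F_0|+20Rj .$$
Since $R=o(\ln N)$, this contradicts (P3) at $j=\lceil4N^{4/5}\rceil$. The procedure therefore stops earlier, with $F$ peelable. Put $W=V(F)$.

Every set $F'$ of at most $20R$ hyperedges outside $F$ now covers at least $(K-1)|F'|$ vertices outside $W$. In particular, a hyperedge outside $F$ has at most one vertex in $W$.

Moreover, $W$ is $9R$-tree-like. Otherwise, after contraction, some connected set $F'$ of at most $18R+2$ hyperedges would contain both the root and a cycle. Such a set covers at most $(K-1)|F'|-1$ vertices outside $W$.

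Apply Lemma D2 to $W$ and $\sigma$. Then replace the colors on $W$ by a proper coloring of $F$, which exists by Lemma D1. (If $W$ is empty, do nothing.) The result $\sigma'$ is a proper coloring of $H$. It agrees with $\sigma$ at distance at least $2R$ from $W$.

To see that $\sigma'$ is unfrozen, fix a vertex $v$ and choose a set $U\ni v$ as follows.

- If $v$ is within distance $5R$ of $W$, let $U$ consist of all vertices within that distance of $W$. The hyperedges inside $U$ are those of $F$ with pendant hypertrees, so they form a peelable hypergraph.
- Otherwise let $U=\{v\}$. All short cycles lie in $W$, so the ball of radius $2R$ around $v$ is a hypertree. On this ball $\sigma'=\sigma$.

In both cases Lemma D2 applies to $U$ and $\sigma'$, and its moves preserve properness. Afterwards, the only constraints on the colors of $U$ come from the hyperedges inside $U$. By Lemma D1, single-vertex moves inside $U$ lead to the image of its current coloring under any permutation of the colors. In particular, $v$ can be given any color. ∎
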